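# The Price of a Common Reference Frame: Sharp Limits on Quantile Proxies for Strong Stochastic Dominance

Claude

*Autonomous unpublished manuscript*

## Abstract

Center-outward $q$-dominance compares multivariate distributions through one quantile map per distribution, all defined on a common reference space. We determine how much of strong first-order stochastic dominance (FSD) any construction of this kind can retain. For samples of size $n$ in $\mathbb R^d$, the largest fraction of quantiles that can be guaranteed to be correctly ordered whenever FSD holds is $1$ for $d=1$, $\Theta(n^{-1/2})$ for $d=2$, and $\Theta(1/n)$ for every $d\ge3$. With three or more objectives, therefore, no notion of multivariate quantile beats random pairing by more than a constant factor in the worst case. For $d\ge2$, every such notion fails at every level $q>0$ on some pair of smooth densities, and retaining a fixed fraction takes exponentially many reference frames. We also allow the maps to be optimized jointly for $m$ known distributions. The guaranteed fraction is then at least of order $1/\log m$ in the plane, but lies between $2/m$ and $4/m$ for every $d\ge4$.

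## 1 Introduction

In stochastic multi-objective optimization, each candidate solution yields a distribution of outcome vectors, and selection requires comparing many such distributions. Strong first-order stochastic dominance (FSD) is the comparison on which all non-decreasing utilities agree. For one objective it can be read from quantile functions, so each candidate needs to be processed only once.

For several objectives, three lines of work are relevant:

- **Pairwise transport** solves a separate coupling problem for each pair of candidates (Rioux et al. 2024; Müller and Wiesel 2026; Light 2026).
- **A common reference frame** represents each candidate by a single map, such as its center-outward quantile function (Hallin et al. 2021). Van der Laag et al. (2025) compare these maps on a region of probability $q$, and prove that dominance for all $q$ implies FSD.
- **Simultaneous couplings** treat all distributions jointly. Ross, and independently Fill and Machida (2001), showed that a coupling cannot always preserve all stochastic orderings almost surely. For total variation and many metric costs, however, one coupling is nearly optimal for all pairs (Kleinberg and Tardos 2002; Angel and Spinka 2019; Li and Anantharam 2019).

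This leaves room for a useful converse. A well-chosen multivariate quantile might order, say, half of the quantiles correctly whenever FSD holds. Van der Laag et al. raise a version of this question when they ask how their relation compares with pairwise transport.

We show that no such quantile exists, and we find the exact order of the loss. Section 2 recalls the dominance relations. Section 3 defines a general *frame*, with no continuity, equivariance or computability requirement, and reduces its worst case to a combinatorial problem. Section 4 proves the main result, which is the first row of the table below. Section 5 gives the frame more information, either all $m$ candidates (second row) or a bound on the precision of the data.

| Best guaranteed fraction | $d=1$ | $d=2$ | $d=3$ | $d\ge4$ |
|---|---|---|---|---|
| One map per sample of size $n$ | $1$ | $\Theta(n^{-1/2})$ | $\Theta(1/n)$ | $\Theta(1/n)$ |
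| Maps tailored to $m$ distributions | $1$ | $\Omega(1/\log m)$ and $o(1)$ | $o(1)$ | $\Theta(1/m)$ |

To our knowledge, it was not previously known that either quantity tends to zero in any fixed dimension.

## 2 Background

Vectors are ordered coordinatewise, $[n]=\{1,\dots,n\}$, and $\mathbf 1=(1,\dots,1)$. A sample $x=(x_1,\dots,x_n)$ has entries $x_{j,k}$, $k\in[d]$, and empirical distribution $P_x=\frac1n\sum_j\delta_{x_j}$. We write $\mathcal E_{d,n}$ for the set of all such distributions.

### 2.1 Stochastic Dominance

**Definition 1 (Strong FSD).** We write $P\succeq_1P'$ if $\int u\,dP\ge\int u\,dP'$ for every bounded, measurable, non-decreasing $u:\mathbb R^d\to\mathbb R$.

**Theorem 1 (Strassen 1965; Kamae, Krengel, and O'Brien 1977).** *$P\succeq_1P'$ if and only if some coupling of $P$ and $P'$ is concentrated on $\{(x,y):x\ge y\}$.*

We call such a coupling *monotone*. By Birkhoff's theorem, two samples of size $n$ satisfy $P_x\succeq_1P_y$ if and only if some permutation $\pi$ has $x_j\ge y_{\pi(j)}$ for all $j$.

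### 2.2 Center-Outward $q$-Dominance

Let $U_d$ be the law on the unit ball with independent uniform radius and direction. The center-outward quantile function $\mathbf Q^\pm_P$ of an absolutely continuous $P$ is the gradient of a convex function that pushes $U_d$ forward to $P$. Its empirical version is a bijection from a fixed grid of $n$ points to the sample.

The relation $P\succeq_qP'$ of van der Laag et al. requires $\mathbf Q^\pm_P\ge\mathbf Q^\pm_{P'}$ on the ball of radius $q$. In particular, it implies

$$U_d(\mathbf Q^\pm_P\ge\mathbf Q^\pm_{P'})\ge q. \tag{1}$$

## 3 Reference Frames and Rank Patterns

### 3.1 Theoretical Definition

**Definition 2 (Frame).** A *frame* on a class $\mathcal F$ of distributions is a family $Q=(Q_P)_{P\in\mathcal F}$ of random vectors on one probability space, such that $Q_P$ has law $P$. Its *agreement* on a pair, and the best *level* attainable on $\mathcal F$, are

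$$\alpha_Q(P,P')=\mathbb P(Q_P\ge Q_{P'}),\qquad q(\mathcal F)=\sup_Q\ \inf_{P,P'\in\mathcal F:\ P\succeq_1P'}\alpha_Q(P,P').$$

Center-outward quantile functions form a frame, and so do their empirical versions. The same holds for transport maps with any other cost or reference measure, for Knothe–Rosenblatt maps, and for randomized variants of these. Agreement is more lenient than $q$-dominance, because the correctly ordered region may depend on the pair.

Our upper bounds hold on any probability space. The frames attaining our lower bounds use standard Borel randomness, so they can be realized on the unit ball under $U_d$.

### 3.2 Reduction to Rank Patterns

A *pattern* is a list of $d$ linear orders on the label set $[n]$, one for each coordinate. Fix two patterns $(<^x_k)_{k\in[d]}$ and $(<^y_k)_{k\in[d]}$, and put

$$L_k(j)=\{l:l\le^x_kj\},\qquad H_k(i)=\{l:l\ge^y_ki\}.$$

For a permutation $\pi$, define

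$$E_\pi=\{(j,i):\ \pi(L_k(j))\cap H_k(i)\ne\emptyset\ \text{ for all }k\in[d]\}.$$

These are the comparisons $x_j\ge y_i$ that follow by transitivity from the two patterns and the inequalities $x_l\ge y_{\pi(l)}$. Adding coordinates can only shrink $E_\pi$.

The next lemma says that, in the worst case, a frame must commit to one coupling of the labels before $\pi$ is chosen. The idea of reducing to order types goes back to Ramsey arguments such as that of Yao (1981). We use iterated weak limits, as in the theory of stable Banach spaces (Krivine and Maurey 1981).

**Lemma 1.** *Fix two patterns, and let $Q^1,\dots,Q^K$ be frames on the distributions in $\mathcal E_{d,n}$ with integer entries. There are probability measures $M^1,\dots,M^K$ on $[n]^2$, with uniform marginals, that have the following property. For every permutation $\pi$ and every $\varepsilon>0$, there are integer samples $x,y$ such that $x_j\ge y_{\pi(j)}+\mathbf 1$ for all $j$ and*

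$$\alpha_{Q^r}(P_x,P_y)\le M^r(E_\pi)+\varepsilon\qquad(r\in[K]).$$

*Proof.* Put $N=nd$. List the entries $x_{j,k}$ coordinate by coordinate, using the order $<^x_k$ within coordinate $k$. Filling this list with positive integers $S=(S_1<\dots<S_N)$ gives a sample $x(S)$ of distinct points. Define $y(T)$ in the same way from the second pattern.

For a frame $Q$, let $f_j(S)$ be the indicator of the event $Q_{P_{x(S)}}=x_j(S)$. Let $g_i(T)$ be the indicator of $Q_{P_{y(T)}}=y_i(T)$. Fix a free ultrafilter on $\mathbb N$ and take all limits along it. The unit ball of $L^2$ is weakly compact, so the iterated weak limits

$$\bar f_j=\lim_{S_1}\cdots\lim_{S_N}f_j(S),\qquad \bar g_i=\lim_{T_1}\cdots\lim_{T_N}g_i(T)$$

exist. They are non-negative, have mean $1/n$, and satisfy $\sum_j\bar f_j=\sum_i\bar g_i=1$. Hence $M(j,i)=\langle\bar f_j,\bar g_i\rangle$ is a probability measure with uniform marginals. It does not depend on $\pi$.

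Given $\pi$, merge the two lists coordinate by coordinate. Place $x_{j,k}$ after $y_{i,k}$ exactly when $\pi(L_k(j))\cap H_k(i)\ne\emptyset$. This is consistent with both lists, because the set of such $i$ is an initial segment of $<^y_k$ that grows as $j$ increases in $<^x_k$.

Fill the merged list with any $2N$ increasing positive integers. Then $x_j\ge y_{\pi(j)}+\mathbf 1$, and $x_j\ge y_i$ holds exactly when $(j,i)\in E_\pi$. Therefore

$$\alpha_Q(P_{x(S)},P_{y(T)})=\sum_{(j,i)\in E_\pi}\langle f_j(S),g_i(T)\rangle .$$

Take limits in the $2N$ variables one at a time, starting with the last in the merged list. Each variable occurs in only one factor of each inner product, and the inner product is weakly continuous in that factor. The variables of $S$ are eliminated in the order $S_N,\dots,S_1$, and likewise for $T$. The iterated limit is thus $M(E_\pi)$.

Apply this to all $K$ frames at once. An iterated limit of a function into $[0,1]^K$ lies in the closure of its range, which gives the required samples. ∎

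## 4 Frames Computed from a Single Sample

We can now state the main result.

**Theorem 2.** *For every $n\ge2$, we have $q(\mathcal E_{1,n})=1$ and*

$$\frac1{\sqrt{8n}}\le q(\mathcal E_{2,n})\le\frac2{\sqrt n},\qquad\qquad \frac1n\le q(\mathcal E_{d,n})\le\frac6{n-1}\quad(d\ge3).$$

*For $d\ge21$, $q(\mathcal E_{d,n})=1/n$ exactly.*

Section 4.1 proves the lower bounds, and Section 4.2 the upper bounds.

### 4.1 Rate-Optimal Frames

Label each sample in non-decreasing order of its first coordinate. Record its pattern $\sigma$, with ties broken in a fixed way and with first order $1<\dots<n$. We draw one uniformly distributed label $I_\sigma$ for each pattern and set $Q_{P_x}=x_{I_\sigma}$. Computing the pattern only requires sorting.

Suppose $P_x\succeq_1P_y$. In each coordinate, every order statistic of $x$ is at least the corresponding one of $y$. If the patterns coincide, it follows that $x_j\ge y_j$ for all $j$, and the agreement is $1$. This is the common-copula observation of Scarsini (1988), and it settles $d=1$.

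If the patterns differ, independent labels give agreement at least $1/n$, since at least $n$ of the $n^2$ pairs satisfy $x_j\ge y_i$. This proves $q(\mathcal E_{d,n})\ge1/n$.

For $d=2$, put $w=\lceil\sqrt{2n}\rceil$ and toss one fair coin, shared by all samples.

- On heads, take the $I_\sigma$ independent.
- On tails, take $I_\sigma=V+W_\sigma \pmod n$. Here $V$ is uniform on $[n]$, each $W_\sigma$ is uniform on $[w]$, and all these variables are independent.

Let the patterns differ, let $x_j\ge y_{\pi(j)}$ for all $j$, and put $F=\sum_j|\pi(j)-j|$. We show that heads works when $F$ is large and tails works when $F$ is small.

Consider an inversion, that is, $j<l$ with $\pi(j)>\pi(l)$. Then

$$y_{\pi(l),1}\le y_{\pi(j),1}\le x_{j,1}\le x_{l,1}.$$

Whichever of $x_j,x_l$ has the larger second coordinate therefore dominates both $y_{\pi(j)}$ and $y_{\pi(l)}$. So each inversion supplies its own correctly ordered pair outside the matching. The label $j$ belongs to at least $|\pi(j)-j|$ inversions, so there are at least $F/2$ inversions (Diaconis and Graham 1977). On heads, the agreement is thus at least $(n+F/2)/n^2$.

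On tails, the labels $(j,\pi(j))$ are selected with probability at least $(w-|\pi(j)-j|)/(nw^2)$. Since $w^2\ge2n$, we obtain

$$\alpha_Q(P_x,P_y)\ge\frac{n+F/2}{2n^2}+\frac{nw-F}{2nw^2}\ge\frac1{2n}+\frac1{2w}\ge\frac1{\sqrt{8n}}.$$

The last step uses $1/w\ge1/\sqrt{2n}-1/(2n)$.

### 4.2 Upper Bounds for Every Frame

By Lemma 1, it suffices to find two patterns for which every $M$ with uniform marginals gives small mass to some $E_\pi$.

**Two objectives.** Let $r=\lceil\sqrt n\rceil-1$. Order the labels of $y$ increasingly in coordinate 1 and decreasingly in coordinate 2. Order the labels $1,\dots,n-r$ of $x$ in the same way, and put its remaining $r$ labels on top in both coordinates.

For $s\in\{0,\dots,r\}$, choose a permutation with $\pi_s(j)=j+s$ for all $j\le n-r$. If $j\le n-r$ and $(j,i)\in E_{\pi_s}$, then coordinate 1 gives $i\le j+s$ and coordinate 2 gives $i\ge j+s$. The sets $E_{\pi_s}$ are therefore disjoint outside the last $r$ rows, which have mass $r/n$. Hence

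$$\frac1{r+1}\sum_{s=0}^rM(E_{\pi_s})\le\frac rn+\frac1{r+1}\le\frac2{\sqrt n}. \tag{2}$$

**Three objectives.** A third coordinate lets us hide a cyclic shift without placing any points on top. Use labels in $\mathbb Z_n$, and put

$$h=\lfloor n/2\rfloor,\qquad g=\lceil n/3\rceil,\qquad a=h-g.$$

Then $a+1\ge(n-1)/6$, and in particular $a\ge0$. Intervals below are intervals of integers, read modulo $n$. In coordinate 1, use the lists

$$\begin{aligned}
x\text{, from smallest to largest:}&\quad n-1,\ n-2,\ \dots,\ h,\quad n,\ n+1,\ \dots,\ n+h-1,\\
y\text{, from largest to smallest:}&\quad h-1,\ h-2,\ \dots,\ a,\quad h,\ h+1,\ \dots,\ n+a-1.
\end{aligned}$$

Thus $L_1(j)$ and $H_1(i)$ are initial segments of these lists. For coordinates 2 and 3, add $g$ and $2g$, respectively, to every label in both lists.

Let $\pi_s(j)=j+s$. We claim that

$$E_{\pi_s}=\{(j,j+s):j\in\mathbb Z_n\}\qquad(0\le s\le a). \tag{3}$$

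The matched pairs always belong to $E_{\pi_s}$. Suppose $i\not\equiv j+s$. For some $1\le t\le h$, either $j+s\equiv i-t$ or $i\equiv j+s-t$.

The translates of an interval of $g$ labels by $0$, $g$ and $2g$ cover $\mathbb Z_n$, and $\pi_s$ commutes with translations. By choosing the coordinate and translating back, we may therefore work in coordinate 1 and assume that one chosen label lies in a prescribed interval of $g$ labels.

*Case 1: $j+s\equiv i-t$.* Assume $i\in[a,h-1]$, so that $H_1(i)=[i,h-1]$. Represent $j$ by $n+i-t-s$, which lies in $[h,n+h-1]$. Then $L_1(j)\subseteq[h,\max(j,n-1)]$. Since $t\ge1$ and $s\le a\le i$,

$$L_1(j)+s\subseteq[h,n+i-1].$$

This interval is disjoint from $H_1(i)$ modulo $n$.

*Case 2: $i\equiv j+s-t$.* Assume $j+s\in[h+a,2h-1]$. Then $j\in[h,n-1]$, so

$$L_1(j)+s=[j+s,n-1+s]\subseteq[j+s,n+a-1].$$

Represent $i$ by $j+s-t$, which lies in $[a,n-1]$. Then

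$$H_1(i)\subseteq[a,\max(i,h-1)]\subseteq[a,j+s-1].$$

Again the two sets are disjoint modulo $n$. This proves (3).

The $a+1$ sets in (3) are pairwise disjoint, so one of them has mass at most $1/(a+1)\le6/(n-1)$. The same bound holds for $d>3$.

**Twenty-one objectives.** Take seven copies of these three coordinates. In copy $c\in\{0,\dots,6\}$, add $c(a+1)$ to the labels in the lists for $y$. That copy enforces the identity in (3) for $c(a+1)\le s\le c(a+1)+a$. Since $7(a+1)\ge n$, all $n$ shifts are covered, and one of them has mass at most $1/n$. This completes the proof of Theorem 2. ∎

### 4.3 Consequences for $q$-Dominance

**Corollary 1.**

(i) *Let $d\ge3$ and $n\ge8$. Consider any rule that assigns the points of each sample bijectively to a fixed grid of $n$ points. There are samples with $P_x\succeq_1P_y$ whose assigned points are correctly ordered at no more than six grid points.*

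(ii) *Let $d\ge2$ and $q>0$. For every frame $Q$ on the absolutely continuous distributions, there are $P\succeq_1P'$ with smooth, compactly supported densities such that $\alpha_Q(P,P')<q$. Moreover, $P$ dominates the translate of $P'$ by $\mathbf 1$.*

*Proof.* For (i), agreements are multiples of $1/n$, and $6/(n-1)<7/n$.

For (ii), fix a smooth density $\varphi$ supported in $[-\frac14,\frac14]^d$. For an integer sample $x$, let $Q'_{P_x}$ be $Q_{P_x*\varphi}$ rounded to the nearest integer point. Then $Q'$ is a frame. Rounding is monotone, so

$$\alpha_Q(P_x*\varphi,P_y*\varphi)\le\alpha_{Q'}(P_x,P_y).$$

Apply Lemma 1 and (2) with $2/\sqrt n<q$. ∎

In view of (1), FSD with a strict margin does not imply center-outward $q$-dominance for any $q>0$. On these pairs, any unregularized transport cost that charges only violations of the order is zero. The pairwise criterion therefore does not imply $q$-dominance, and no change of cost or reference measure repairs this.

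One could instead keep several frames and accept a pair whenever one of them succeeds. This takes exponentially many frames.

**Theorem 3.** *Let $d\ge2$, $0<q\le1$ and $n\ge17/q^2$. Given fewer than $\exp(q^3n/204)$ frames on $\mathcal E_{d,n}$, there is a pair $P_x\succeq_1P_y$ on which all of them have agreement less than $q$.*

*Proof.* Put $w=\lceil16/q^2\rceil\le17/q^2$, and split the labels into groups of sizes $n_c\in[w,2w]$. In both patterns, order the groups increasingly in coordinate 1 and decreasingly in coordinate 2. Within each group, use the two-objective construction with an independent uniform shift. The resulting random $\pi$ preserves the groups, and $E_\pi$ contains no pair from different groups.

For any $M$ with uniform marginals, $M(E_\pi)$ is then a sum of independent variables in $[0,2w/n]$, one for each group. As in (2), the mean for group $c$ is at most $2\sqrt{n_c}/n\le qn_c/(2n)$. The total mean is at most $q/2$, so Chernoff's bound gives

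$$\mathbb P\big(M(E_\pi)\ge q\big)\le\exp\Big(-\frac{qn}{12w}\Big)\le\exp\Big(-\frac{q^3n}{204}\Big).$$

By a union bound, one $\pi$ has $M^r(E_\pi)<q$ for all the measures of Lemma 1. Further coordinates only shrink $E_\pi$. ∎

## 5 Frames with Side Information

So far, each map has been fixed without knowledge of the competing samples or of the range of their values. We now examine both kinds of information.

### 5.1 Known Candidates

Let $q^*_d(m)$ be the infimum of $q(\mathcal F)$ over all families of at most $m$ distributions on $\mathbb R^d$. The frame may now be any joint coupling of the candidates. Example 1.1 of Fill and Machida (2001) amounts to $q_2^*(4)<1$.

**Theorem 4.** *Let $m\ge2$.*

(i) *For every $d\ge2$, $q^*_d(m)\ge2/m$, and $q_d^*(m)\to0$ as $m\to\infty$.*

(ii) *For every $d\ge4$, $q^*_d(m)\le(m-1)/\lfloor m^2/4\rfloor<4/m$.*

(iii) *In the plane, $q_2^*(m)\ge1/(512\lceil\log_2(4m)\rceil)$.*

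*Proof of (i).* Choose one candidate uniformly at random and sample from it. Draw each comparable candidate conditionally on this value, using a monotone coupling, and draw the others independently. A dominating pair is correctly ordered whenever it contains the chosen candidate, which has probability at least $2/m$.

The sequence $q_d^*(m)$ is non-increasing. Suppose that it stays above some $q>0$, and fix $n>4/q^2$. The integer samples of size $n$ form a countable class, and each finite subclass has a frame of level at least $q$. All supports are finite, so a diagonal argument and Kolmogorov's extension theorem give a frame of level at least $q$ on the whole class. This contradicts Lemma 1 and (2).

*Proof of (ii).* The bound is trivial for $m\le3$. Otherwise, put $k=\lceil m/2\rceil$ and $L=\lfloor m/2\rfloor$. Consider words $z\in\{0,\dots,k-1\}^L$. A *line in direction $j$* consists of the $k$ words that agree with a given word outside position $j$.

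We use a known representation of these incidences in dimension four (Witkowski 2026, Lemma 4.1). Let $\phi(z)$ be the number with base-$k$ digits $z$, and let $\psi(z)$ be the number with the digits reversed. Put

$$y(z)=(\phi(z),-\phi(z),\psi(z),-\psi(z)),\qquad x(\ell)=\max_{z\in\ell}y(z),$$

where the maximum is coordinatewise. Suppose that $y(z)\le x(\ell)$ and that $\ell$ has direction $j$. Then $\phi(z)$ lies between two values of $\phi$ on $\ell$, which fixes the digits of $z$ before position $j$. Likewise $\psi(z)$ fixes the digits after position $j$. Thus $y(z)\le x(\ell)$ if and only if $z\in\ell$.

For $j\in[L]$, let $P_j$ be uniform on the points $x(\ell)$ with $\ell$ in direction $j$. For $c\in\mathbb Z_k$, let $R_c$ be uniform on the points $y(z)$ whose words have digit sum $c$ modulo $k$. The lines in one direction partition the words, and each contains exactly one word of each residue. Hence $P_j\succeq_1R_c$ for all $kL$ pairs $(j,c)$.

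Any outcome of a frame selects one line in each direction and one word of each residue. Their incidence graph has no cycle. Indeed, a cycle would lead from a word back to itself while changing a different position at every step. The graph has $m$ vertices, so

$$\sum_{j,c}\alpha_Q(P_j,R_c)\le m-1.$$

Divide by $kL=\lfloor m^2/4\rfloor$. For $d>4$, add constant coordinates. ∎

Appendix A proves (iii). Part (ii) shows that, with four objectives, the best joint coupling improves on a single random pivot by less than a factor of two in the worst case.

### 5.2 Finite Precision

The samples in Lemma 1 may have very large entries. For an upper bound that covers every frame, this cannot be avoided. Let $\mathcal G_{d,b}$ be the class of empirical distributions, of any sample size, on $\{0,\dots,2^b-1\}^d$.

**Theorem 5.** *For $d\ge2$ and $b\ge2$, there is a constant $C_d$, depending only on $d$, such that*

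$$\frac1{16(b+1)^{d-1}}\le q(\mathcal G_{d,b})\le C_d\Big(\frac{\log b}{b}\Big)^{\lfloor d/2\rfloor-1}.$$

The proof, including an explicit frame, is in Appendix B. Given $m$ samples of size $n$, one can replace all entries by their pooled ranks and take $b=\lceil\log_2(mn)\rceil$. This shared preprocessing step reduces the loss from polynomial in $n$ to polylogarithmic in $mn$.

## 6 Conclusion

A common reference frame gives a sound certificate of strong FSD, but with two or more objectives it cannot guarantee to retain any fixed fraction of that order. For samples of size $n$, the best guarantee is

$$q(\mathcal E_{d,n})\asymp n^{-\min(d-1,\,2)/2},$$

with absolute constants. Optimizing the frame for $m$ known candidates does not remove the obstruction, and from four objectives onward it guarantees only $\Theta(1/m)$.

These are worst-case statements, and they are compatible with good performance of $q$-dominance on particular benchmarks. They show that a converse to $q$-dominance must restrict the distributions being compared.

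Some rates in Section 5 remain open. We have not determined the order of $q_2^*(m)$ or $q_3^*(m)$, and the exponents in Theorem 5 do not match.

## Appendix A: Proof of Theorem 4(iii)

Both appendices use correlated sampling (Broder 1997; Kleinberg and Tardos 2002). Let $\rho$ be a finite measure, and let $(Z_v)$ be countably many sets of positive measure. Draw one i.i.d. sequence from normalized $\rho$, and let $t_v$ be its first point in $Z_v$. Then $t_v$ has law $\rho(\cdot\mid Z_v)$. By considering the first point in $Z_u\cup Z_v$, we obtain

$$\mathbb P(t_u=t_v\in G)\ge\frac{\rho(G)}{\rho(Z_u)+\rho(Z_v)}\qquad\text{for }G\subseteq Z_u\cap Z_v. \tag{4}$$

We first select correctly ordered points without regard to their marginal laws, and then restore those laws. Put $J=\lceil\log_2(4m)\rceil$.

**Lemma 2.** *Let $\mu_1,\dots,\mu_m$ be non-zero, finitely supported measures on $\mathbb R^2$, each of mass at most $1$. Let $A$ be a set of ordered pairs of distinct indices. Suppose that each $e=(u,v)\in A$ has a measure $\gamma_e$ on $\{(x,y):x\ge y\}$, of mass at least $1/2$, whose marginals are at most $\mu_u$ and $\mu_v$. Then there are random points $p_v\in\operatorname{supp}\mu_v$ such that*

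$$\mathbb P(p_u\ge p_v)\ge\frac1{128J}\qquad\text{for all }(u,v)\in A.$$

*Proof.* Let $\nu_v$ be the first-coordinate marginal of $\mu_v$, and put $\rho=\sum_v\nu_v$. For $e=(u,v)$, let $C_e$ be the union of the intervals $[y_1,x_1]$ over $(x,y)\in\operatorname{supp}\gamma_e$. For a connected component $I$ of $C_e$, let $\gamma_e[I]$ be the mass of the pairs whose interval lies in $I$. Then

$$0<\gamma_e[I]\le\min\{\nu_u(I),\nu_v(I)\}\le\rho(I).$$

For $\theta\in\{2^{-1},\dots,2^{-J}\}$, let $G_e^\theta$ be the union of the components with $\gamma_e[I]/\rho(I)\in(\theta,2\theta]$. The components left out for all $\theta$ carry mass at most $2^{-J}m\le1/4$. Consequently,

$$\sum_\theta\theta\,\rho(G_e^\theta)\ge\frac18. \tag{5}$$

Let $Z_v^\theta$ be the union of $G_e^\theta$ over the pairs $e$ that contain $v$. It is a finite union of closed intervals $I$ with $\nu_v(I)>\theta\rho(I)$. A minimal subcover covers each point at most twice, so $\rho(Z_v^\theta)\le2/\theta$.

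Choose $\theta$ uniformly, and apply (4) to the non-empty sets $Z_v^\theta$. By (5), each $e=(u,v)$ satisfies

$$\mathbb P(t_u=t_v\in C_e)\ge\frac1J\sum_\theta\frac{\theta\,\rho(G_e^\theta)}4\ge\frac1{32J}.$$

Give each index an independent fair sign.

- If $v$ is positive, let $p_v$ maximize the second coordinate among atoms of $\mu_v$ with first coordinate at least $t_v$.
- If $v$ is negative, let $p_v$ minimize the second coordinate among atoms with first coordinate at most $t_v$.

Whenever this rule is undefined, use any atom.

Suppose that $t_u=t_v=t\in C_e$, that $u$ is positive, and that $v$ is negative. Some $(x,y)\in\operatorname{supp}\gamma_e$ has $y_1\le t\le x_1$. Then

$$p_u\ge(t,x_2)\ge(t,y_2)\ge p_v.$$

These signs occur with probability $1/4$, which proves the lemma. ∎

Now let $P_1,\dots,P_m$ be finitely supported, and let $A$ be the set of pairs $(u,v)$ with $u\ne v$ and $P_u\succeq_1P_v$. We may assume $A\ne\emptyset$. The joint couplings form a polytope. By the minimax theorem, it suffices to find, for each probability vector $(w_e)_{e\in A}$, a coupling whose $w$-weighted agreement is at least $1/(512J)$.

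We build this coupling greedily. Once mass $\tau<1/4$ has been assigned, each residual marginal $\mu_v\le P_v$ has mass $1-\tau$. For $(u,v)\in A$, multiply a monotone coupling of $P_u$ and $P_v$ by

$$\frac{d\mu_u}{dP_u}(x)\,\frac{d\mu_v}{dP_v}(y).$$

The result has marginals at most $\mu_u$ and $\mu_v$. Its mass is at least $1-2\tau\ge1/2$, because $st\ge s+t-1$ on $[0,1]^2$.

By Lemma 2, some choice of residual atoms $(p_1,\dots,p_m)$ correctly orders pairs of total weight at least $1/(128J)$. Assign mass to this tuple until one of its atoms is exhausted or $\tau$ reaches $1/4$. After finitely many steps, $\tau=1/4$. Couple the remaining mass arbitrarily. The weighted agreement is at least $1/(512J)$, as required.

For general distributions, apply to every coordinate of every distribution a common non-decreasing map with finite range. This preserves FSD. Let these maps converge pointwise to the identity. The couplings constructed above are tight, and any weak limit has marginals $P_1,\dots,P_m$. The events $\{p_u\ge p_v\}$ are closed, so the portmanteau theorem preserves the lower bound. ∎

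## Appendix B: Proof of Theorem 5

**Lower bound.** A *split* of level $0$ is a pair $(I^-,I^+)=(\{s\},\{s\})$. A split of level $l\in[b]$ consists of the lower and upper halves of a dyadic interval of length $2^l$. For any $s\le t$ in $\{0,\dots,2^b-1\}$, exactly one split has $s\in I^-$ and $t\in I^+$.

Choose $\tau\in\{0,\dots,b\}^{d-1}$ uniformly. A *cell* $D$ specifies a split of level $\tau_k$ for each $k<d$, and we put

$$D^\pm=I_1^\pm\times\dots\times I_{d-1}^\pm\times\mathbb R.$$

The sets $D^+$ are pairwise disjoint, as are the sets $D^-$. Add one dummy cell whose two sets complete these families to partitions. Let $\rho$ be counting measure on the cells times Lebesgue measure on $[0,1]$.

The class $\mathcal G_{d,b}$ is countable, so we can give each of its members an independent fair sign. For positive $P$, let

$$Z_P=\{(D,r):0\le r<P(D^+)\}.$$

Map $(D,r)$ to the atom reached at cumulative $P$-mass $r$ when $D^+$ is scanned in decreasing order of the last coordinate. For negative $P$, use $D^-$ and increasing order. In both cases $\rho(Z_P)=1$, and the map pushes $\rho|_{Z_P}$ forward to $P$. Let $Q_P$ be the image of the point $t_P$ from (4).

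Take distinct $P\succeq_1P'$ with a monotone coupling $\gamma$. With probability $1/4$, $P$ is positive and $P'$ is negative; assume this. For a non-dummy cell with $p_D=\gamma(D^+\times D^-)>0$, let $\xi$ be a median of $x_d$ under $\gamma$ conditioned on $D^+\times D^-$. Then

$$P(D^+\cap\{x_d\ge\xi\})\ge p_D/2,\qquad P'(D^-\cap\{y_d\le\xi\})\ge p_D/2.$$

The two images of $(D,r)$ are therefore correctly ordered whenever $r<p_D/2$. By (4), the conditional agreement is at least $\sum_Dp_D/4$. The numbers $p_D$ sum to $1$ over all $\tau$ and all non-dummy cells. Averaging over $\tau$ and the signs gives

$$\alpha_Q(P,P')\ge\frac1{16(b+1)^{d-1}}.$$

**Upper bound.** The claim is trivial for $d\le3$, so let $r=\lfloor d/2\rfloor\ge2$. We use point–box incidences in the spirit of Chazelle (1990), built from the polynomial nets of Faure (1982).

Let $L\ge1$ and $B=\binom{L+r-1}{r-1}$, and choose a prime $p\in[B^2,2B^2]$. Consider the polynomials $f\in\mathbb F_p[t]$ of degree at most $L$. For $c\in[r]$, expand $f$ in powers of $t-c$. Let $\phi_c(f)$ be the integer whose $L+1$ base-$p$ digits are these coefficients, with the constant term most significant. Let $y(f)$ have the $2r$ coordinates $\phi_c(f)$ and $p^{L+1}-1-\phi_c(f)$, together with a zero coordinate if $d$ is odd.

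There are $B$ vectors $\tau$ of $r$ non-negative integers with sum $L$. For each, put $g_\tau=\prod_c(t-c)^{\tau_c}$. A line in direction $\tau$ is a set $\ell=f+\mathbb F_p\,g_\tau$. Put $x(\ell)=\max_{f\in\ell}y(f)$.

Suppose $y(f')\le x(\ell)$ and $f\in\ell$. For each $c$, the first $\tau_c$ digits of $\phi_c$ are constant on $\ell$, so $\phi_c(f')$ shares them. Hence $g_\tau$ divides $f'-f$, and comparing degrees gives $f'\in\ell$. Thus $y(f')\le x(\ell)$ if and only if $f'\in\ell$.

Let $P_\tau$ be uniform on the points $x(\ell)$ in direction $\tau$. For $s\in\mathbb F_p$, let $R_s$ be uniform on the points $y(f)$ for which the coefficient of $t^L$ is $s$. Since $g_\tau$ is monic of degree $L$, every line contains exactly one such polynomial. Therefore $P_\tau\succeq_1R_s$ for all $Bp$ pairs.

An outcome of a frame selects $B$ distinct lines and $p$ distinct polynomials. A polynomial on $k$ of these lines contributes $k\le1+\binom k2$ incidences, and two lines meet at most once. There are thus at most $p+\binom B2\le2p$ incidences, so some pair has agreement at most $2/B$.

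All coordinates fit in $b$ bits once $(L+1)\log_2p\le b$. For fixed $d$ and large $b$, this allows $L$ of order $b/\log b$, and hence $B$ of order $(b/\log b)^{r-1}$. Enlarging $C_d$ covers the remaining values of $b$. ∎
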